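# The Minimum-Rate Pliable-Index-Coding Problems for Every Number of Absent Receivers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pliable index coding, each receiver holds some of the sender's $m$ messages and accepts any other one. Ong, Vellambi, Kliewer and Sadeghi solved all problems with at most four absent receivers. With $N$ absent receivers, the smallest possible broadcast rate is $m-\lfloor\log_2(N+1)\rfloor$. For every $N$ and every field size, and with non-linear codes allowed, we determine exactly which problems attain this rate. Their absent receivers must contain a pattern from an explicit list: the perfect nested patterns, one further infinite family, and ten sporadic types. We also find the optimal rate whenever $N+1<\frac74 2^{L^*}$, where $m-L^*$ is the known decoding-chain bound, and the optimal binary rate whenever $N\le 14$.

## I. Introduction

In index coding [1], a sender broadcasts over a noiseless channel to receivers that already hold some of its $m$ messages, and each receiver asks for a specified message. In the pliable version [2], a receiver is content with any message that it lacks. A receiver can then be identified with its side-information set, and a problem can be specified by the sets that do not occur, called *absent receivers*. The optimal broadcast rate is unknown in general.

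Liu and Tuninetti [3] solved several symmetric classes of problems. Ong, Vellambi and Kliewer [4] introduced the approach through absent receivers, and showed that $2^k-1$ *perfect $k$-nested* absent receivers give rate $m-k$. With Sadeghi [5], they proved a lower bound $m-L^*$ based on decoding chains and solved all problems with at most four absent receivers. With three or four absent receivers, the rate is $m-2$ if one of two patterns occurs among them, and $m-1$ otherwise [5, Thms. 5 and 6]. The journal version [6] also stops at four, and [7] gives new proofs for some structured cases.

In this paper, we extend this characterisation to an arbitrary number $N\ge1$ of absent receivers.

1. Let $k=\lfloor\log_2(N+1)\rfloor$. The rate is at least $m-k$. Our main result, Theorem 3, lists all problems that attain $m-k$, for each field size. The two theorems of [5] are the cases $N=3$ and $N=4$.
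2. Theorem 4 gives the optimal rate of every problem with $N+1<\frac74 2^{L^*}$. In particular, the bound $m-L^*$ is tight if $N+1<\frac32 2^{L^*}$, and the constant $\frac32$ is best possible for every $L^*\ge2$.
3. Theorem 5 identifies all problems of rate $m-1$, for binary messages and for unrestricted alphabets. With Theorem 3, it gives the optimal binary rate for all $N\le14$.

We do not determine the rate of every problem. When no listed pattern for the given field occurs, Theorem 3 says only that the rate is at least $m-k+1$.

Our proofs use closure operators and compatible polymatroids, a framework developed for network coding by Gadouleau [8], who also found closure operators of fractional entropy. Index codes built from matroids appear in [9], [10]. The principle that an extremal scheme defines a matroid comes from secret sharing [11], where there is also a gap theorem [12] analogous to Theorem 4(c). For pliable index coding this principle is false in general (Remark 2). Our main new step is a counting argument showing that it holds when there are few absent receivers.

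Section II defines the problem, and Section III illustrates the ideas. Section IV relates codes to closure systems. Section V contains the counting argument, and Section VI lists the resulting patterns. Section VII derives the optimal rates.

## II. Problem Formulation

Let $E=[1:m]=\{1,\dots,m\}$. We write $S+e$ for $S\cup\{e\}$ and $S-e$ for $S\setminus\{e\}$.

The messages $X_1,\dots,X_m$ are independent and uniform on a finite alphabet $\mathcal X$ with $|\mathcal X|\ge2$. A problem is a family $\mathbb U$ of proper subsets of $E$, the *present* receivers. The other proper subsets of $E$ are the *absent* receivers. They form the family $\mathbb U^{\rm abs}$, and $N=|\mathbb U^{\rm abs}|$.

A code consists of a codeword $Y=f(X_E)\in\mathcal Y$ and a *decoding choice* $D$. For each $H\in\mathbb U$ we require that $D(H)\in E\setminus H$ and that $X_{D(H)}$ be a function of $(Y,X_H)$. The rate of the code is $\log|\mathcal Y|/\log|\mathcal X|$.

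As in [5], $\beta_q$ is the least integer $\ell\ge0$ for which a code, linear or not, exists with $\mathcal X=\mathbb F_q$ and $\mathcal Y=\mathbb F_q^\ell$. We let $\bar\beta$ be the infimum of the rate over all finite $\mathcal X$ and $\mathcal Y$. Thus $\bar\beta\le\beta_q$ for every $q$.

Partition $E$ into $P_0,P_1,\dots,P_L$, where only $P_0$ may be empty, and put

$$H_Q=P_0\cup\bigcup_{i\in Q}P_i. \tag{1}$$

The family of all $H_Q$ with $Q\subsetneq[1:L]$ is *perfect $L$-nested* [4]. Its subfamily with $|Q|\le T$ is *$T$-truncated $L$-nested* [5].

Matroid terminology follows [13]. Matroids may have loops and parallel elements, and $U_{r,L}$ is the uniform matroid of rank $r$ on $L$ elements.

## III. A Motivating Example

Let $\mathcal P_1$ have four messages and the five absent receivers

$$\emptyset,\quad\{1\},\quad\{1,2\},\quad\{1,3\},\quad\{4\}.$$

### A. The existing lower bound

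For a fixed $D$, the algorithm of [5] grows a set $C$ from $\emptyset$ to $E$. If $C$ is present, it adds $D(C)$. If $C$ is absent, it either adds $D(B)\notin C$ for a present $B\subsetneq C$, or adds an arbitrary message, which is said to be *skipped*. Let $L^*$ be the maximum over $D$ of the least number of skipped messages. Then $\beta_q\ge m-L^*$ [5].

Lemma 1 below gives $L^*=2$ for $\mathcal P_1$, so this bound reads $\beta_q\ge2$.

### B. A better lower bound

Take any code, and let $h(S)$ be the conditional entropy of $X_S$ given $Y$, in units of $\log|\mathcal X|$. The set of all messages determined by $(Y,X_S)$ cannot be a present receiver, because that receiver would decode one more message. So this set is either $E$ or absent.

Given $Y$, it follows that each of $X_2$ and $X_3$ determines $X_1$. Likewise, each of the pairs $\{2,3\}$ and $\{1,4\}$ determines everything. Submodularity now gives

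$$h(\{1,2,3,4\})+h(\{1\})\le2,\qquad h(\{1,2,3,4\})\le h(\{1\})+1. \tag{2}$$

Hence $h(E)\le\frac32$, and the rate is at least $\frac52$. The decoding-chain bound is therefore loose already with five absent receivers.

### C. Two new ideas

The minimal sets contained in no absent receiver of $\mathcal P_1$ are $\{2,3\}$, $\{1,4\}$, $\{2,4\}$ and $\{3,4\}$. They violate the basis-exchange axiom, since $4$ in $\{1,4\}$ cannot be replaced by an element of $\{2,3\}$. This suggests two steps.

**(a) Count the cost of a failed exchange.** If a code saves $k$ transmissions and exchange fails, we show that at least $2^{k+1}-1$ receivers are absent.

**(b) List the matroids with few flats.** Below this threshold, the absent receivers include the proper flats of a matroid of rank $k$. We determine all matroids that can occur.

## IV. Closure Systems of Absent Receivers

A *closure system* is a family $\mathcal L\subseteq2^E$ that contains $E$ and is closed under intersection. Its members are *flats*, and $\langle S\rangle$ is the smallest flat containing $S$. A set $S$ *spans* if $\langle S\rangle=E$. A *basis* is an inclusion-minimal spanning set, and the *rank* of $\mathcal L$ is the least size of a basis.

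We call $\mathcal L$ *absent* if all its flats other than $E$ are absent receivers. In that case $|\mathcal L|\le N+1$.

A set $S$ is *irredundant* if $e\notin\langle S-e\rangle$ for all $e\in S$. For such a set,

$$\langle J\rangle\cap S=J\quad\text{for all }J\subseteq S. \tag{3}$$

Subsets of bases are irredundant. In particular, $|\mathcal L|\ge2^{|B|}$ for every basis $B$.

**Lemma 1.** $L^*$ is the largest rank of an absent closure system. Consequently, $2^{L^*}\le N+1$.

*Proof:* Fix $D$. Let $\mathcal L_D$ consist of the sets $F$ such that $D(B)\in F$ for every present $B\subseteq F$. This is an absent closure system.

A chain stays inside the closure of its skipped messages, so these messages span. Conversely, given a basis, we can run the algorithm so that it skips only when $C$ is a proper flat, and then skips an element of that basis. So the least number of skipped messages is the rank of $\mathcal L_D$.

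Now let $\mathcal L$ be any absent closure system. No present $H$ is a flat, so we may choose $D(H)\in\langle H\rangle\setminus H$. Then $\mathcal L\subseteq\mathcal L_D$, and the rank of $\mathcal L_D$ is at least that of $\mathcal L$. ∎

By a *polymatroid* we mean a non-decreasing submodular function $h:2^E\to\mathbb R$ with $h(\emptyset)=0$ and $h(\{e\})\le1$ for all $e$. It defines a closure system $\mathcal L_h$ through

$$\langle S\rangle=\{e:h(S+e)=h(S)\},$$

and $h(\langle S\rangle)=h(S)$. A spanning set $S$ satisfies $|S|\ge h(S)=h(E)$, so $\mathcal L_h$ has rank at least $h(E)$.

**Lemma 2.** For a code of rate $R$, the function $h$ of Section III-B is a polymatroid with $\mathcal L_h$ absent and $h(E)\ge m-R$. There is also a polymatroid with $\mathcal L_h$ absent and $h(E)\ge m-\bar\beta$.

*Proof:* Conditional entropy is non-decreasing and submodular, and $Y$ has normalised entropy at most $R$. Decodability gives $h(H+D(H))=h(H)$, so no present $H$ is a flat.

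For the second claim, take codes whose rates tend to $\bar\beta$. Along a subsequence, $D$ is constant and the functions $h$ converge. The limit is a polymatroid satisfying the same equalities. ∎

Lemmas 1 and 2 give

$$\beta_q\ge\bar\beta\ge m-L^*\ge m-\lfloor\log_2(N+1)\rfloor. \tag{4}$$

We need two coding schemes. The first is the usual syndrome code of a represented matroid.

**Lemma 3.** Suppose that all proper flats of an $\mathbb F_q$-representable matroid of rank $k$ on $E$ are absent. Then there is a linear code of length $m-k$ over $\mathbb F_q$.

*Proof:* Let $V\subseteq\mathbb F_q^m$ be the row space of a representing matrix, and broadcast $X_E$ modulo $V$. A present $H$ is not a flat, so some column $e\notin H$ is spanned by the columns in $H$. Every vector of $V$ that vanishes on $H$ therefore vanishes at $e$. Hence receiver $H$ decodes $X_e$. ∎

**Lemma 4.** Let $F_1,\dots,F_p$ be proper flats, not necessarily distinct, of an absent closure system. Suppose that each message lies outside at most $d$ of them. Then there is a code with $d$-bit messages and an $(md-p)$-bit codeword. Thus $\bar\beta\le m-p/d$.

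*Proof:* For $w\in\mathbb F_2^p$, let $v(w)\in(\mathbb F_2^d)^m$ have $e$th component $(w_j:e\notin F_j)$, padded with zeros. The map $v$ is linear, and it is injective because each $F_j$ is proper. Broadcast $X_E$ modulo the image of $v$.

For a present $H$, take $e\in\langle H\rangle\setminus H$. If $v(w)$ vanishes on $H$, then $w_j=0$ whenever $H\not\subseteq F_j$. Since $e\notin F_j$ implies $H\not\subseteq F_j$, the vector $v(w)$ vanishes at $e$. Hence receiver $H$ decodes $X_e$. ∎

## V. Forcing a Matroid by Counting Flats

**Theorem 1.** Let $k\ge1$, and let $\mathcal L$ be a closure system satisfying one of the following conditions:

1. $\mathcal L$ has rank at least $k$, and $|\mathcal L|<\frac32 2^k$.
2. $\mathcal L=\mathcal L_h$ for a polymatroid with $h(E)>k-\frac12$, and $|\mathcal L|<\frac74 2^k$.
3. $\mathcal L=\mathcal L_h$ for a polymatroid with $h(E)\ge k$, and $|\mathcal L|<2^{k+1}$.

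Then the bases of $\mathcal L$ are the bases of a matroid of rank $k$, and all flats of this matroid belong to $\mathcal L$.

*Proof:* In each case $\mathcal L$ has rank at least $k$ and fewer than $2^{k+1}$ flats. Steps 1–3 use only these two facts. They imply that every basis has exactly $k$ elements.

*Step 1: It suffices to prove basis exchange.* Suppose that the bases form a matroid $M$. Then $M$ and $\mathcal L$ have the same spanning sets. The hyperplanes of $M$ are the maximal non-spanning sets, and these are flats of $\mathcal L$. Every flat of $M$ is an intersection of hyperplanes, so it belongs to $\mathcal L$.

*Step 2: The form of a failed exchange.* Suppose that there are bases $B,B'$ and an element $b\in B\setminus B'$ such that $B-b+x$ is a basis for no $x\in B'\setminus B$. Choose a minimal $T\subseteq B'\setminus B$ such that $(B-b)\cup T$ spans. Then $t:=|T|\ge2$.

By minimality, a basis inside $(B-b)\cup T$ contains $T$. Write it as $I\cup T$ with $I\subseteq B-b$, and put $C=(B-b)\setminus I$. Then $|I|=k-t$ and $|C|=t-1$, and both $I\cup T$ and $(I\cup C)+b$ are bases.

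For $T'\subsetneq T$, the set $I\cup C\cup T'$ does not span. It follows that

$$\langle I\cup C\cup T'\rangle\cap(T+b)=T'\quad\text{for all }T'\subsetneq T. \tag{5}$$

Indeed, if this flat contained $b$, it would contain $B$. If it contained some $x\in T\setminus T'$, then $I\cup C\cup(T-x)$ would span.

*Step 3: Counting.* The *fibre* of a flat $G\supseteq I$ is the set of flats $F$ with $\langle F\cup I\rangle=G$. Different flats have disjoint fibres.

Call $G$ *full* if $G=\langle I\cup S\rangle$, where $S$ is disjoint from $I$ and $I\cup S$ is irredundant. The fibre of a full flat contains the flats $\langle J\cup S\rangle$ for $J\subseteq I$. By (3), it therefore has at least $2^{k-t}$ members.

Consider the full flats

$$\langle I\cup T'\rangle\quad(T'\subseteq T),\qquad\qquad\langle I\cup C'\rangle\quad(\emptyset\ne C'\subsetneq C+b). \tag{6}$$

Within each of the two families they are distinct, by (3). Suppose that $\langle I\cup T'\rangle=\langle I\cup C'\rangle$. The right side is neither $\langle I\rangle$ nor $E$, so $\emptyset\ne T'\subsetneq T$. If $b\in C'$, then $b\in\langle I\cup T'\rangle$. If $b\notin C'$, then $T'\subseteq\langle I\cup C\rangle$. Both contradict (5). So (6) lists $2^{t+1}-2$ distinct full flats.

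Fix $c\in C$, and let $g$ be the number of $x\in T$ for which $I+c+x$ is irredundant. Each such $x$ gives a full flat $G_x=\langle I+c+x\rangle$. By (5), $\langle G_x\cup C\rangle$ meets $T$ exactly in $\{x\}$, so the flats $G_x$ are distinct.

We check that they are not in (6). Adjoining $C$ to a flat of the second family and taking the closure gives $\langle I\cup C\rangle$ or $E$, which meet $T$ in $\emptyset$ and $T$. Doing the same to $\langle I\cup T'\rangle$ gives a flat that meets $T$ in $T'$. So the only flat in (6) that could equal $G_x$ is $\langle I+x\rangle$, and irredundance excludes this.

Summing the sizes of the fibres, we get

$$|\mathcal L|\ge(2^{t+1}-2+g)\,2^{k-t}=2^{k+1}-(2-g)\,2^{k-t}. \tag{7}$$

As $t\ge2$ and $g\ge0$, this gives $|\mathcal L|\ge\frac32 2^k$, which contradicts condition 1.

*Step 4: Bounding $g$.* Under condition 2 or 3, put $\delta=k-h(E)$. Bases have $k$ elements, so $\delta\ge0$, and every subset $S$ of a basis satisfies

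$$h(S)\ge h(E)-(k-|S|)=|S|-\delta. \tag{8}$$

If $I+c+x$ is not irredundant, then $h(I+c+x)\le|I|+1$.

Under condition 3, $\delta=0$ and $h(I+c)=|I|+1$. If $I+c+x$ were not irredundant, we would have $x\in\langle I+c\rangle$, contrary to (5). So $g=t\ge2$, and (7) gives $|\mathcal L|\ge2^{k+1}$, a contradiction.

Under condition 2, $\delta<\frac12$. Suppose that irredundance fails for two elements $x,y\in T$. Submodularity, monotonicity and (8) give

$$2|I|+2\ge h(I+c+x)+h(I+c+y)\ge h(I+c)+h(I+x+y)\ge2|I|+3-2\delta,$$

which is impossible. So $g\ge t-1\ge1$, and (7) gives $|\mathcal L|\ge\frac74 2^k$, again a contradiction. ∎

## VI. Matroids with Few Flats

The *core* of a matroid is obtained by deleting its loops, keeping one element of each parallel class, and then deleting all coloops.

For $L\ge3$, let $\Theta(a_1,\dots,a_L)$ be the matroid whose ground set is split into classes of sizes $a_1,\dots,a_L$ and whose circuits are the complements of the classes. It is dual to the rank-2 matroid with these parallel classes. For example, $\Theta(1,2,2)$ and $\Theta(1,2,3)$ are the cycle matroids of a 4-cycle and a 5-cycle with one chord.

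**Table I: The possible cores**

| Core | Rank | Number of flats | Admissible $q$ |
|---|---|---|---|
| empty | 0 | 1 | all |
| $U_{r,r+1}$, $r\ge2$ | $r$ | $2^{r+1}-r-1$ | all |
| $\Theta(1,2,2)$ | 3 | 13 | all |
| $M(K_4)$ | 3 | 15 | all |
| $\Theta(1,2,3)$ | 4 | 31 | all |
| $U_{2,3}\oplus U_{2,3}$ | 4 | 25 | all |
| $U_{2,3}\oplus U_{3,4}$ | 5 | 60 | all |
| $U_{2,3}\oplus U_{2,3}\oplus U_{2,3}$ | 6 | 125 | all |
| $U_{2,4}$ | 2 | 6 | $q\ge3$ |
| $\Theta(1,1,1,2)$ | 3 | 15 | $q\ge3$ |
| $U_{2,3}\oplus U_{2,4}$ | 4 | 30 | $q\ge3$ |
| $U_{2,5}$ | 2 | 7 | $q\ge4$ |

**Definition 1.** A *$k$-pattern* is the family of proper flats of a rank-$k$ matroid on $E$ whose core is in Table I. It is *admissible for $q$* if the last column allows $q$.

Explicitly, take a listed core of rank $r\le k$, add $k-r$ coloops, and label the elements by $[1:L]$. The pattern consists of the sets $H_Q$ in (1), where $Q$ runs over the proper flats. The empty core gives the perfect $k$-nested families. For $k=2$, the core $U_{2,L}$ gives the 1-truncated $L$-nested families.

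**Theorem 2.** A matroid of rank $k$ has fewer than $2^{k+1}$ flats if and only if its core is in Table I. Such a matroid is $\mathbb F_q$-representable if $q$ is admissible, and it has a $U_{2,q+2}$ minor otherwise.

*Proof:* See the Appendix.

## VII. Applications of Results

### A. Minimum-rate problems for any number of absent receivers

We can now prove the main result. It applies to every $N\ge1$ on taking $k=\lfloor\log_2(N+1)\rfloor$.

**Theorem 3.** Let $k\ge1$ and $N\le2^{k+1}-2$. Then $\beta_q\ge\bar\beta\ge m-k$, and the following hold.

(a) For each prime power $q$, we have $\beta_q=m-k$ if and only if $\mathbb U^{\rm abs}$ contains a $k$-pattern admissible for $q$. In that case a linear code is optimal.

(b) We have $\bar\beta=m-k$ if and only if $\mathbb U^{\rm abs}$ contains a $k$-pattern. In that case $\beta_q=m-k$ for all $q\ge4$.

*Proof:* The lower bound is (4). A pattern admissible for $q$ gives a linear code of length $m-k$, by Theorem 2 and Lemma 3. Every pattern is admissible for all $q\ge4$.

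Conversely, suppose that $\bar\beta=m-k$. Lemma 2 gives a polymatroid with $h(E)\ge k$ and $\mathcal L_h$ absent. Since $|\mathcal L_h|\le N+1<2^{k+1}$, Theorem 1 gives a rank-$k$ matroid $M$ whose flats lie in $\mathcal L_h$. By Theorem 2, its proper flats form a $k$-pattern. This proves (b).

Now suppose that $\beta_q=m-k$, and apply the same argument to the function $h$ of an optimal code. We must show that $q$ is admissible for the resulting matroid $M$.

If it is not, then $M$ has a $U_{2,q+2}$ minor. So there are a set $I$ of size $k-2$ and elements $x_1,\dots,x_{q+2}$ such that $I+x_i+x_j$ is a basis whenever $i\ne j$. These sets are also bases of $\mathcal L_h$, so $(Y,X_I,X_{x_i},X_{x_j})$ determines $X_E$.

The pair $(Y,X_I)$ takes at most $q^{m-2}$ values. We can therefore choose $q^2$ message vectors on which it is constant. Any two of them agree in at most one of the positions $x_i$. By convexity, at least $q\binom q2$ pairs agree in each position. Hence

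$$(q+2)\,q\binom q2\le\binom{q^2}2=(q+1)\,q\binom q2,$$

a contradiction. ∎

The only 2-patterns with at most four members are the perfect 2-nested and the 1-truncated 3-nested families. Any single absent receiver is a 1-pattern, so $\beta_q\le m-1$ whenever $N\ge1$. Thus Theorem 3 contains [5, Thms. 5 and 6].

**Remark 1.** No row of Table I can be omitted, and for each $k\ge2$ the range of $N$ cannot be extended with this list.

To see this, suppose that $M$ and $M'$ have equal rank and that every flat of $M'$ is a flat of $M$. Each rank increment of $M'$ is at most the corresponding increment of $M$. Along any ordering of $E$ the increments have the same sum, so $M'=M$. Hence no $k$-pattern properly contains another.

For the same reason, the $2^{k+1}-1$ proper flats of $U_{2,6}\oplus U_{k-2,k-2}$ contain no $k$-pattern. If exactly these receivers are absent, then $L^*=k$ by Lemma 1, and Lemma 3 gives $\beta_q=m-k$ for $q\ge5$.

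**Remark 2.** Without a bound on $N$, large savings need not come from any matroid. Let $k\ge2$, and index the messages by the subsets of $W=[1:2k]$ of size one or two. Let the absent receivers be the sets $F_A=\{e:e\subseteq A\}$ for $A\subsetneq W$. Lemma 4, applied to the flats $F_{W-i}$ with $d=2$, gives $\beta_4\le m-k$.

Suppose that a matroid of rank at least two had all its proper flats absent. Its flats above a flat $F_{A_0}$ of corank two would give sets $A_1,\dots,A_L\subsetneq W$ that strictly contain $A_0$, meet pairwise in $A_0$, and satisfy $\bigcup_l F_{A_l}=E$. But for $i\in A_1\setminus A_0$ and $j\notin A_1$, the message $\{i,j\}$ lies in no $F_{A_l}$.

### B. Optimal rates near the decoding-chain bound

Lemma 1 shows that $N+1\ge2^{L^*}$. We now solve all problems for which the ratio of the two sides is less than $\frac74$.

**Theorem 4.** Let $k=L^*\ge1$ and suppose that $N+1<\frac74 2^k$.

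(a) For each prime power $q$,
$$\beta_q=\begin{cases}m-k,&\text{if }\mathbb U^{\rm abs}\text{ contains a }k\text{-pattern admissible for }q,\\ m-k+1,&\text{otherwise.}\end{cases}$$

(b) If $N+1<\frac32 2^k$, then $\beta_q=m-k$ for all $q$.

(c) If $\mathbb U^{\rm abs}$ contains no $k$-pattern, then $\bar\beta\ge m-k+\frac12$.

Moreover, for every $k\ge2$ there is a problem with $L^*=k$, $N+1=\frac32 2^k$ and $\bar\beta=m-k+\frac12$.

*Proof:* By Lemma 1, there is an absent closure system $\mathcal L$ of rank $k$.

For (b), Theorem 1 gives a rank-$k$ matroid with fewer than $\frac32 2^k$ flats, all in $\mathcal L$. By Table I its core is empty or $U_{2,3}$. Lemma 3 then applies for every $q$.

For (c), suppose that $\bar\beta<m-k+\frac12$. The polymatroid of Lemma 2 satisfies condition 2 of Theorem 1. Theorems 1 and 2 then give a $k$-pattern in $\mathbb U^{\rm abs}$.

For (a), Theorem 3 leaves only the bound $\beta_q\le m-k+1$ to be proved. There are two cases.

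- Suppose that the bases of $\mathcal L$ form a matroid. Its flats lie in $\mathcal L$, by Step 1 of the proof of Theorem 1. By Table I, either every $q$ is admissible for it, or its core is $U_{2,4}$. In the latter case, the proper flats containing a fixed element of the core form a perfect $(k-1)$-nested family. Lemma 3 gives the bound in either case.

- Otherwise, use the notation of Steps 2 and 3. Inequality (7) forces $t=2$, so $T=\{x,y\}$ and $C=\{c\}$. As $I+b$ does not span, we may assume that $x\notin\langle I+b\rangle$. Then $\langle I\rangle$, $\langle I+y\rangle$, $\langle I+c\rangle$ and $\langle I+b\rangle$ are four distinct full flats that avoid $x$. Their fibres contain at least $2^k$ flats in total, all avoiding $x$.

  The flats that contain $x$ therefore form an absent closure system with fewer than $\frac34 2^k=\frac32 2^{k-1}$ members. Its closure operator is $S\mapsto\langle S+x\rangle$, so its rank is at least $k-1$. The argument for (b), with $k-1$ in place of $k$, gives $\beta_q\le m-k+1$.

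For the last claim, add a set $R$ of $k-2$ messages to $\mathcal P_1$. Let $\mathcal L$ consist of the sets $F\cup J$, where $J\subseteq R$ and $F$ is either $\{1,2,3,4\}$ or an absent receiver of $\mathcal P_1$. Let exactly the proper members of $\mathcal L$ be absent.

This closure system has $6\cdot2^{k-2}$ flats and rank $k$. No subsystem has larger rank, so $L^*=k$. The inequalities (2) still hold, and thus $h(E)\le\frac32+(k-2)$ for every code. For achievability, apply Lemma 4 with $d=2$. Use the flats $\{1,2\}\cup R$, $\{1,3\}\cup R$ and $\{4\}\cup R$ once each, and use $E-e$ twice for each $e\in R$. Here $p=2k-1$, so $\bar\beta=m-k+\frac12$. ∎

### C. Problems of rate $m-1$, and optimal binary rates

For binary messages, the criterion of [5, Thm. 6] remains valid for any number of absent receivers. For unrestricted alphabets, the criterion is different.

**Theorem 5.** Let $N\ge1$.

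(a) If $\mathbb U^{\rm abs}$ contains a perfect 2-nested or a 1-truncated 3-nested family, then $\beta_2\le m-2$. Otherwise, $\beta_2=m-1$.

(b) If $\mathbb U^{\rm abs}$ contains an intersection-closed family with union $E$, then $\bar\beta<m-1$. Otherwise, $\bar\beta=m-1$.

*Proof:* Recall that $\bar\beta\le\beta_2\le m-1$.

The first claim in (a) follows from Lemma 3. Conversely, if $\beta_2\le m-2$, then three distinct binary message vectors share a codeword. Let $P_0$ be the set of positions where all three agree. Let $P_i$ be the set of positions where the $i$th vector differs from the other two. These four sets partition $E$, and at least two of $P_1,P_2,P_3$ are non-empty.

Each of $P_0$ and $P_0\cup P_i$ is the exact agreement set of some vectors that share a codeword. Such a set is absent, since a present receiver would decode a further position of agreement. So one of the two families occurs.

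For (b), suppose that such a family exists and has $p$ members. Together with $E$ it is an absent closure system, and each message lies outside at most $p-1$ members. Lemma 4 gives $\bar\beta\le m-p/(p-1)<m-1$.

Conversely, the proper flats of an absent closure system of rank at least two form such a family. If there is no such family, then $L^*\le1$, and (4) gives $\bar\beta\ge m-1$. ∎

**Corollary 1.** Let $1\le N\le14$.

- If $\mathbb U^{\rm abs}$ contains a 3-pattern whose core is empty, $U_{2,3}$, $U_{3,4}$, $\Theta(1,2,2)$ or $M(K_4)$, then $\beta_2=m-3$. These patterns have 7, 9, 11, 12 and 14 members, respectively.
- Failing that, if it contains a perfect 2-nested or a 1-truncated 3-nested family, then $\beta_2=m-2$.
- In all other cases, $\beta_2=m-1$.

*Proof:* Combine Theorem 3 for $k=3$ with Theorem 5(a). ∎

## References

[1] Z. Bar-Yossef, Y. Birk, T. S. Jayram, and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, vol. 57, no. 3, 2011.

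[2] S. Brahma and C. Fragouli, "Pliable index coding," *IEEE Trans. Inf. Theory*, vol. 61, no. 11, 2015.

[3] T. Liu and D. Tuninetti, "Tight information theoretic converse results for some pliable index coding problems," *IEEE Trans. Inf. Theory*, vol. 66, no. 5, 2020.

[4] L. Ong, B. N. Vellambi, and J. Kliewer, "Optimal-rate characterisation for pliable index coding using absent receivers," in *Proc. IEEE ISIT*, 2019; arXiv:1909.11847.

[5] L. Ong, B. N. Vellambi, J. Kliewer, and P. Sadeghi, "Improved lower bounds for pliable index coding using absent receivers," arXiv:1909.11850, 2019.

[6] L. Ong, B. N. Vellambi, P. Sadeghi, and J. Kliewer, "Performance bounds on pliable index coding using absent receivers," *IEEE Trans. Inf. Theory*, doi:10.1109/TIT.2025.3632399; arXiv:2512.06312.

[7] T. Sowjanya B. and P. Krishnan, "A hypergraph based lower bound on pliable index coding based on nested side-information sets," arXiv:2511.01539, 2025.

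[8] M. Gadouleau, "Entropy of closure operators," arXiv:1307.6059, 2013.

[9] S. El Rouayheb, A. Sprintson, and C. Georghiades, "On the index coding problem and its relation to network coding and matroid theory," *IEEE Trans. Inf. Theory*, vol. 56, no. 7, 2010.

[10] A. Blasiak, R. Kleinberg, and E. Lubetzky, "Lexicographic products and the power of non-linear network coding," in *Proc. IEEE FOCS*, 2011.

[11] E. F. Brickell and D. M. Davenport, "On the classification of ideal secret sharing schemes," *J. Cryptology*, vol. 4, 1991.

[12] J. Martí-Farré and C. Padró, "On secret sharing schemes, matroids and polymatroids," *J. Math. Cryptology*, vol. 4, 2010.

[13] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.

## Appendix

*Proof of Theorem 2:* Let $\varphi(M)$ be the number of flats of $M$ divided by $2^{r(M)}$. This quantity is multiplicative over direct sums, and a matroid has the same value as its core. We must find all simple matroids without coloops that have $\varphi<2$.

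*Step 1: Taking minors does not increase $\varphi$.* Deleting an element that is not a coloop preserves the rank and does not increase the number of flats. If $e$ is not a loop, the map $F\mapsto\operatorname{cl}(F+e)$ takes the flats avoiding $e$ onto the flats containing $e$. So $M/e$ has at most half as many flats as $M$, and its rank is one less. For loops and coloops, deletion and contraction coincide.

*Step 2: Connected matroids of corank two.* The dual of such a matroid is connected of rank two. So the matroid is $\Theta(a_1,\dots,a_L)$ with $L\ge3$ and $a_1\le\dots\le a_L$. Put $s=\sum_j a_j$.

A set fails to be a flat exactly when it misses precisely one element of some circuit. Equivalently, its complement has exactly one element outside some class. Counting such complements of size one, of size two, and of size at least three, we find that the number of flats is

$$2^s-s-\sum_{i<j}a_ia_j-\sum_j(2^{a_j}-1-a_j)(s-a_j).$$

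The rank is $s-2$. The formula gives the following values.

| Class sizes | Rank | Flats | $\varphi<2$? |
|---|---|---|---|
| $(1,1,1,1)$ | 2 | 6 | yes |
| $(1,2,2)$ | 3 | 13 | yes |
| $(1,1,1,2)$ | 3 | 15 | yes |
| $(1,2,3)$ | 4 | 31 | yes |
| $(1,1,1,1,1)$ | 3 | 17 | no |
| $(2,2,2)$ | 4 | 34 | no |
| $(1,1,1,3)$ | 4 | 34 | no |
| $(1,1,2,2)$ | 4 | 37 | no |
| $(1,2,4)$ | 5 | 69 | no |
| $(1,3,3)$ | 5 | 74 | no |

Shrinking or removing a class is a contraction. If $L=3$, simplicity requires $a_2\ge2$. Every simple case other than the first four therefore contracts to one of the last six. By Step 1, the first four are the only simple connected matroids of corank two with $\varphi<2$. Each has a class of size one, and hence a spanning circuit.

*Step 3: A largest circuit spans.* Let $M$ be simple and connected, with more than one element and $\varphi(M)<2$. Let $Z$ be a largest circuit, and suppose that the set $A$ of elements outside $\operatorname{cl}(Z)$ is non-empty.

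Connectivity gives $r(A)>r(M)-r(Z)=r_{M/Z}(A)$. So some set $Z'\subseteq A$ is independent in $M$ and is a circuit of $M/Z$. The restriction of $M$ to $Z\cup Z'$ has corank two and rank greater than $r(Z)$. It is connected, because it has a circuit that contains $Z'$ and meets $Z$. By Step 2 it has a spanning circuit, which is larger than $Z$. This contradiction shows that $Z$ spans $M$.

*Step 4: The connected case.* If $M$ has no element outside $Z$, then $M=U_{r,r+1}$. If $M$ has rank two, then $M=U_{2,L}$ with $L+2<8$. In the remaining cases, Step 2 shows that for each $z\notin Z$ the restriction to $Z+z$ is $\Theta(1,2,2)$, $\Theta(1,1,1,2)$ or $\Theta(1,2,3)$.

A simple matroid has strictly more flats than any proper restriction. Indeed, the flats of the restriction have distinct closures, and an omitted element is a further flat by itself. Hence a spanning restriction with $2^{r(M)+1}-1$ flats must be all of $M$. This applies to $\Theta(1,1,1,2)$ and $\Theta(1,2,3)$.

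It remains to treat the case where every $Z+z$ gives $\Theta(1,2,2)$. Then $M$ has rank three and $|Z|=4$. Each $z\notin Z$ lies on the two lines spanned by some partition of $Z$ into pairs. Two lines share at most one point, so different elements $z$ use different partitions. One such element gives $\Theta(1,2,2)$. Two give $M(K_4)$, which has 15 flats, so there cannot be a third.

*Step 5: Direct sums.* Among the connected matroids just found, $U_{2,3}$ has $\varphi=\frac54$, both $U_{2,4}$ and $U_{3,4}$ have $\varphi=\frac32$, and all others have $\varphi\ge\frac{13}8$. Each of

$$\tfrac54\cdot\tfrac{13}8,\qquad\left(\tfrac32\right)^2,\qquad\left(\tfrac54\right)^2\cdot\tfrac32,\qquad\left(\tfrac54\right)^4$$

exceeds 2. This leaves exactly the four direct sums in Table I. Conversely, the flat counts in Table I show that every listed core has $\varphi<2$.

*Step 6: Fields.* A matroid is representable over the same fields as its core. The cores in the first eight rows are graphic, so they are representable over every field.

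The matroid $U_{2,L}$ is $\mathbb F_q$-representable when $L\le q+1$. By duality, so is $\Theta(a_1,\dots,a_L)$. The next three cores are therefore representable for all $q\ge3$, and each has a $U_{2,4}$ minor. Finally, $U_{2,5}$ is representable for all $q\ge4$ and has a $U_{2,q+2}$ minor for $q\in\{2,3\}$. ∎
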